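# When Is the Star the Most Adaptive Network? Weak Links in Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acemoglu, Ozdaglar and Pattathil (2023) identify the star as the network that adapts best to a changing environment, in the limit where trembles vanish and a used weak link recovers either instantly or never. We study the dynamics of their model away from these limits. With instant recovery, a star is exactly optimal among all networks, for every population size and every tremble rate. With any fixed positive rates, the best star on $n$ agents is within $O(n^{-1/2})$ of an explicit ceiling on the welfare of all networks, and no network improves this exponent. At every fixed positive and finite recovery rate, however, stars lose their optimality when $n$ is large and trembles are rare. As the tremble rate tends to zero, a chain of communities gains exponentially more (in $n$) over random choice than any star does. With the other rates fixed, the transition occurs at tremble rate $n^{-1+o(1)}$.

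## 1 Introduction

A society notices that its practices are outdated only if someone does something else. Acemoglu, Ozdaglar and Pattathil (2023), henceforth AOP, ask which network best preserves this diversity while keeping most people on the better action. Their answer is a star: one large, strongly linked core, joined by weak links to individual leaves. This paper determines how far that answer extends.

### 1.1 Main Argument

The model has four rates. Payoff shocks arrive at rate $\lambda$, weak links transmit at total rate $\gamma$, a used link recovers at rate $\phi$, and agents tremble at total rate $\epsilon$.

The main theorem of AOP, their Theorem 4, has two parts. The first says that a star is optimal as $\epsilon\to0$ and $\phi\to0$ or $\phi\to\infty$. The second says that, for $\phi\ll\lambda\ll\gamma$, a star with $n$ agents and $m$ leaves has welfare tending to one as $m\to\infty$ and $m/n\to0$. The limit in the first part is restrictive: as $\epsilon\to0$, the welfare of every fixed network tends to $1/2$, the welfare of random choice.

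We take the law of motion of AOP as given and prove three results.

1. **Exact optimality.** For $\phi=\infty$, no condition on $\epsilon$ is needed. Every network, connected or not, does at most as well as the star with the same numbers of agents and communities (Theorem 1).

2. **Approximate optimality at every recovery rate.** No network has welfare above $1-\lambda/(2(\lambda+\gamma+\epsilon))$. For fixed rates, the best star is within $O(n^{-1/2})$ of this ceiling. For large $n$, every network stays at least a constant times $(n\log n)^{-1/2}$ below it (Theorem 2).

3. **Failure at every finite recovery rate.** Fix $\lambda,\gamma,\phi\in(0,\infty)$ and let $n$ be large. As $\epsilon\to0$, stars gain at most $\epsilon n^{1+o(1)}$ over random choice, whereas the best network gains $\epsilon e^{\Theta(n)}$ (Theorem 3).

The proof in AOP uses the observation that, when trembles are negligible and recovery is instant, the number of communities on the better action evolves in the same way in all connected networks with the same number of communities. This fails for positive $\epsilon$ and for finite $\phi$, so different arguments are needed.

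### 1.2 Broader Context

Our first proof uses the value-function comparison of average-reward dynamic programming (Howard, 1960). The use of second differences to rank decisions is in the spirit of Hajek (1985) and Koole (2006).

Our third result rests on a ratchet, in which spatial asymmetry turns unbiased fluctuations into directed motion (Reimann, 2002). Ratchets driven by memory appear in Antal and Krapivsky (2005) and in Pamulaparthy and Harris (2026). We show that recovering weak links can form one at all finite positive rates. Brewster et al. (2025) study how graph structure prolongs diversity in a different model, the Moran process.

### 1.3 Economics and Game Theory Literatures

The idea of weak links is due to Granovetter (1973). Social learning about a changing state is studied by Moscarini, Ottaviani and Smith (1998), Dasaratha, Golub and Hak (2023), and Lévy, Pęski and Vieille (2024). Agents in those models have private signals, and the present design problem does not arise. The closest work is AOP, and we know of no later strengthening of their theorem.

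### 1.4 Rest of the Paper

Section 2 sets out the model and Section 3 gives a formula for welfare. Section 4 states the main results and Section 5 concludes. All proofs are in the Appendix.

## 2 Model

### 2.1 Network

A network $G$ consists of $n$ agents and undirected strong and weak links. The components formed by strong links are called *islands*. There are $k$ islands, and island $u$ contains a fraction $w_u$ of the agents. Two islands may be joined by several weak links, between different pairs of agents.

For $0\le m<n$, the *star with $m$ leaves* has one island of $n-m$ agents, the *core*, and $m$ single-agent islands. Each leaf has one weak link, which goes to the core.

### 2.2 Actions and Rewards

There are two actions. At rate $\lambda>0$ the better action is redrawn uniformly, so it *flips* at rate $\mu=\lambda/2$. All members of an island play the same action. The island is *right* if this is the better action and *wrong* otherwise.

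Let $X$ be the set of right islands and $w(X)=\sum_{u\in X}w_u$. A flip replaces $X$ by $X^c$. We write $\top$ and $\bot$ for the events that all islands are right and that all are wrong. All other states are *diverse*.

### 2.3 Information Structure

Each weak link is *dormant* or *inactive*. It is *discordant* if its endpoints play different actions. A wrong island is *corrected*, meaning that it switches to the better action, in two ways.

* **Weak links.** A Poisson clock ticks at rate $\gamma>0$. At each tick a dormant discordant link is chosen uniformly, if one exists. The island at its wrong end is corrected and the link becomes inactive. Each inactive link independently becomes dormant at rate $\phi\in(0,\infty]$. When $\phi=\infty$, links are always dormant.
* **Trembles.** At rate $\epsilon>0$, a uniformly chosen agent momentarily tries the other action. If her island is wrong, it is corrected.

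AOP derive this behavior from myopic Bayesian play when the coordination motive is weak (their Lemmas 1–2 and Theorem 1). We treat trembles as in the proof of their Theorem 3, and we read their recovery clock as one clock per link. Our results concern this Markov chain, and we do not revisit its derivation.

Let $K$ be the number of inactive links. A state is *idle* if it has no dormant discordant link, and $I$ is the indicator of this event.

### 2.4 Average Welfare

The state in $\top$ with $K=0$ is reachable from every state, so the stationary law is unique. Long-run average welfare is its expectation
$$\mathcal S^G=\mathbb E[w(X)].$$
Since shocks are Poisson, this equals the long-run mean just before a shock, which is the measure in AOP.

For given $n$, let $\mathcal S_m$ be the welfare of the star with $m$ leaves. Put $\mathcal S^{\rm star}=\max_m\mathcal S_m$ and $\mathcal S^{\rm opt}=\max_G\mathcal S^G$.

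## 3 Welfare Characterization

Let $g_u$ be the stationary rate at which weak links correct island $u$. Thus $\sum_u g_u=\gamma\,\mathbb P(I=0)$.

**Lemma 1.** *In every network,*
$$2\,\mathbb P(u\in X)-1=\frac{\epsilon w_u+2g_u}{\lambda+\epsilon w_u}\le\frac{\gamma+\epsilon w_u}{\lambda+\gamma+\epsilon w_u}.$$
*Consequently*
$$\frac12\le\mathcal S^G\le\bar{\mathcal S}:=1-\frac{\lambda}{2(\lambda+\gamma+\epsilon)}.$$

A good network must therefore direct its transmissions to a large island, and it must rarely be idle.

## 4 Adaptation to Change

### 4.1 Most Adaptive Networks with Instant Recovery

Our first theorem removes the limit $\epsilon\to0$ from the optimality of the star.

**Theorem 1.** *Let $\lambda,\gamma,\epsilon>0$ be arbitrary and let $\phi=\infty$. Every network $G$ with $n$ agents and $m+1$ islands satisfies*
$$\mathcal S^G\le\mathcal S_m.$$
*The same inequality holds between the limits of the two sides as $\phi\to\infty$. In the limit $\phi\to0$, the star with no leaves is optimal.*

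In the star, a transmission always corrects the core when the core is wrong. With positive $\epsilon$ this priority has a cost. A wrong core is likely to be corrected by a tremble anyway, and such corrections can move society away from consensus. The proof shows that the cost never exceeds the benefit. It also shows that protecting diversity by disconnecting the network does not pay.

### 4.2 Adaptation in Large Societies

The next theorem covers every recovery rate. Define
$$\kappa=\Big(1+\frac{2\gamma}{\epsilon}\Big)\Big(2+\frac{\lambda}{\phi}\Big).$$

**Theorem 2.** *Let $\lambda,\gamma,\epsilon>0$ and $\phi\in(0,\infty]$.*

*(i) For $1\le m\le n/2$,*
$$\mathcal S_m\ge\bar{\mathcal S}-\frac mn-\frac{\kappa}{m}.$$
*For every $n$, $\ \mathcal S^{\rm star}\ge\bar{\mathcal S}-3\sqrt{\kappa/n}$.*

*(ii) There is $c>0$, depending only on the four rates, such that $\mathcal S^{\rm opt}\le\bar{\mathcal S}-c/\sqrt{n\log n}$ for all large $n$. If $\phi=\infty$, the logarithm can be omitted.*

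Along any sequence of parameters with $\kappa/n\to0$, the welfare of the best star thus tends to one if and only if $(\gamma+\epsilon)/\lambda\to\infty$. Slow recovery is not required.

The proof in AOP takes $\gamma/\lambda$ of order $m^{1/2}$ and $\phi/\lambda$ of order $m^{-1/4}$. For fixed $\epsilon/\lambda$ this gives $\kappa=O(m^{3/4})$, so part (i) recovers their conclusion with an explicit error.

### 4.3 Is the Star Always Best?

The bound in Theorem 2(i) becomes uninformative when $\epsilon$ falls below order $1/n$. At finite recovery rates, this reflects a real change in the best network.

**Theorem 3.** *Fix $\lambda,\gamma,\phi\in(0,\infty)$. There are $c,C>0$ such that, for all large $n$ and all $0<\epsilon\le1/2$,*
$$\mathcal S^{\rm star}-\tfrac12\le\epsilon\,n^{1+o(1)},$$
*where the $o(1)$ does not depend on $\epsilon$, and*
$$c\min\Big\{\epsilon e^{cn},\ \frac1{\log(1/\epsilon)}\Big\}\le\mathcal S^{\rm opt}-\tfrac12\le\epsilon e^{Cn}.$$

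Theorems 2 and 3 together locate the transition.

**Corollary 1.** *Fix $\lambda,\gamma,\phi\in(0,\infty)$ and let $\epsilon$ depend on $n\to\infty$. The ratio $(\mathcal S^{\rm star}-\frac12)/(\mathcal S^{\rm opt}-\frac12)$ tends to one if $n\epsilon\to\infty$. It tends to zero if $\epsilon\le n^{-1-\alpha}$ for some fixed $\alpha>0$.*

The network that beats the star is a path of islands. After a tremble at one end, a single front separates the two actions, and it moves back and forth as the environment flips. A front that returns to recently used links may have to wait for them.

We show that a single link next to a suitable bundle of links makes these waits asymmetric, so that the pair acts as a valve. Valves pointing toward the middle of the path then hold the front for an exponentially long time.

## 5 Discussion and Conclusions

With instant recovery, a star is optimal at every tremble rate. With finite recovery, large stars remain nearly optimal provided that $n\epsilon$ is large. When trembles are much rarer, a network does better by using the recovery of its links to keep diversity alive.

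Three questions remain open for finite $\phi$.

* Which network is exactly optimal?
* Can the logarithm in Theorem 2(ii) be removed?
* Can welfare stay bounded away from $1/2$ when $\epsilon$ is exponentially small in $n$?

## References

Acemoglu, D., A. Ozdaglar, and S. Pattathil (2023). Learning, diversity and adaptation in changing environments: The role of weak links. arXiv:2305.00474; NBER Working Paper 31214.

Antal, T. and P. L. Krapivsky (2005). A "burnt bridge" Brownian ratchet. arXiv:cond-mat/0504652.

Brewster, D. A., et al. (2025). Maintaining diversity in structured populations. arXiv:2503.09841.

Dasaratha, K., B. Golub, and N. Hak (2023). Learning from neighbours about a changing state. *Review of Economic Studies* 90, 2326–2369.

Granovetter, M. (1973). The strength of weak ties. *American Journal of Sociology* 78, 1360–1380.

Hajek, B. (1985). Extremal splittings of point processes. *Mathematics of Operations Research* 10, 543–556.

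Howard, R. A. (1960). *Dynamic Programming and Markov Processes*. MIT Press.

Koole, G. (2006). Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems* 1, 1–76.

Lévy, R., M. Pęski, and N. Vieille (2024). Stationary social learning in a changing environment. *Econometrica* 92.

Moscarini, G., M. Ottaviani, and L. Smith (1998). Social learning in a changing world. *Economic Theory* 11, 657–665.

Pamulaparthy, V. D. and R. J. Harris (2026). Memory-induced active particle ratchets: Mean currents and large deviations. arXiv:2602.23327.

Reimann, P. (2002). Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361, 57–265.

## Appendix

We write $\mathcal L$ for the generator of the chain under discussion. In stationarity, $\mathbb E[\mathcal Lf]=0$ for every $f$. For the star with $m$ leaves we use
$$\delta=1/n,\qquad w=1-m\delta,\qquad v=w-\delta,\qquad\eta=\epsilon\delta,\qquad\Gamma=\gamma+\epsilon w.$$
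Other notation is local to each proof. We begin with three facts that hold in every network.

**Lemma A1.**

*(a) $\mu\,\mathbb P(\top)=(\mu+\epsilon)\,\mathbb P(\bot)$.*

*(b) For finite $\phi$, we have $\phi\,\mathbb EK=\gamma\,\mathbb P(I=0)$, and $\mathbb P(K=j)\le\mathbb P(I=0)(\gamma/\phi)^j/j!$ for $j\ge1$.*

*(c) Let $\epsilon\le1$ and $d\ge1$. The probability that some link is discordant and some action is played by at most $d$ islands is at most $\epsilon C^d$, where $C$ depends only on $\lambda,\gamma,\phi$.*

**Proof.** Part (a) is flow balance for $\bot$. Part (b) follows from the balance equation $\phi j\,\mathbb P(K=j)=\gamma\,\mathbb P(K=j-1,I=0)$.

For (c), let $\mathcal Q$ be the set of states with no discordant link. The chain leaves $\mathcal Q$ only through trembles, so it enters $\mathcal Q$ at stationary rate at most $\epsilon$.

Start from a state of the kind described in (c), and consider the following scenario without trembles. In the first unit of time there is no tick, and zero or one flip leaves at most $d$ islands wrong. In each later unit, until $\mathcal Q$ is reached, there is no flip, a discordant link recovers if necessary, and the clock then ticks. Each unit has conditional probability at least a constant $c>0$, and $\mathcal Q$ is entered by time $d+1$. The probability in (c) is therefore at most $\epsilon(d+1)c^{-d-1}$. ∎

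### Proof of Lemma 1

With $q=\mathbb P(u\notin X)$, flow balance gives $\mu(1-2q)=\epsilon w_uq+g_u$. Rearranging gives the equality, and $g_u\le\gamma q$ gives the inequality. The bounds on $\mathcal S^G$ follow by averaging over islands. ∎

Lemma 1 and Lemma A1(c) with $d=n$ give
$$\mathcal S^G-\tfrac12\le\epsilon e^{Cn}\qquad(\epsilon\le1),\tag{A1}$$
for a new constant $C$. In particular, the welfare of a fixed network tends to $1/2$ as $\epsilon\to0$.

### Proof of Theorem 1

The case $m=0$ is trivial, so let $m\ge1$ and $\phi=\infty$. Let $V$ solve the Poisson equation $w(X)+\mathcal LV=\mathcal S_m$ of the star. When $i$ leaves are right, write $A_i$ for its value if the core is right and $B_i$ if the core is wrong. Define
$$\beta_i=A_i-B_i,\qquad p_i=A_{i+1}-A_i,\qquad q_i=B_{i+1}-B_i,\qquad D_i=A_{i-1}-B_i.$$
Thus $D_i=\beta_i-p_{i-1}=\beta_{i-1}-q_{i-1}$. We set $p_m=0$ and ignore terms with coefficient zero. For $0\le i\le m$, the Poisson equation reads
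$$\begin{aligned}
\mathcal S_m&=w+i\delta+\mu(B_{m-i}-A_i)+(\gamma+\eta(m-i))p_i,\\
\mathcal S_m&=i\delta+\mu(A_{m-i}-B_i)+(\gamma\mathbf 1_{i>0}+\epsilon w)\beta_i+\eta(m-i)q_i.
\end{aligned}\tag{A2}$$
Taking differences gives
$$(\mu+\epsilon w+\gamma\mathbf 1_{i>0})\beta_i+\mu\beta_{m-i}=w+\gamma p_i+\eta(m-i)(\beta_{i+1}-\beta_i),\quad 0\le i\le m,\tag{A3}$$
$$(\mu+\eta)p_i+\mu q_{m-1-i}=\delta+(\gamma+\eta(m-1-i))(p_{i+1}-p_i),\quad 0\le i<m,\tag{A4}$$
$$(\mu+\eta)q_i+\mu p_{m-1-i}=\delta+\Gamma(p_i-q_i)+\eta(m-1-i)(q_{i+1}-q_i),\quad 1\le i<m,\tag{A5}$$
$$(\mu+\gamma+\eta)D_i+\mu D_{m+1-i}=v(1-\epsilon\beta_i)+\eta(m-i)(D_{i+1}-D_i),\quad 1\le i\le m.\tag{A6}$$
Adding the equations at $\top$ and $\bot$ gives
$$2\mathcal S_m-1=\epsilon w\beta_0+\eta mq_0=\epsilon\beta_0-\eta mD_1.\tag{A7}$$

**Lemma A2.** *We have $D_i\ge0$ for $1\le i\le m$. Suppose also that $m\ge2$, and put $z=-p_{m-1}$. Then $p_i\ge-z$ for $0\le i<m$. If moreover $z>0$, then*
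$$\beta_1,\dots,\beta_m\le\beta_0-\gamma z/\mu,\qquad p_0,\dots,p_{m-1},q_1,\dots,q_{m-1}\le q_0-\gamma z/\mu.\tag{A8}$$

**Proof.** Suppose that $m=1$ and $D_1<0$. Then (A6) gives $p_0>\beta_1>1/\epsilon$. Adding the equations at the two diverse states gives $2\mathcal S_1-1=(\gamma+\eta)p_0+\Gamma\beta_1>1$, which is impossible. From now on let $m\ge2$.

*Step 1: first differences.* Put $y=\delta/(2\mu+\eta)$ and $x=(w+\gamma y)/(2\mu+\Gamma)$. Let $V^0$ equal $x+iy$ when the core is right and $iy$ when it is wrong. Substitution shows that $w(X)+\mathcal LV^0$ equals $(\mu+\Gamma)x+(\mu+\eta)my$ at every diverse state. It is smaller by $\gamma y$ at $\top$ and by $\gamma x$ at $\bot$.

The stationary mean of $w(X)+\mathcal LV^0$ is $\mathcal S_m$, so $\mathcal L(V-V^0)<0$ at every diverse state. Diverse states cannot jump to $\bot$. Hence the minimum of $V-V^0$ outside $\bot$ is attained at $\top$, which gives $p_{m-1}\le y$.

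Consider the numbers $p_i-y$ for $0\le i<m$ and $q_i-y$ for $1\le i<m$. By (A4) and (A5), each of them except $p_{m-1}-y$ is a linear combination of numbers in this list, with absolute coefficients summing to less than one. So $p_{m-1}-y$ has the largest modulus, and
$$-z\le p_0,\dots,p_{m-1},q_1,\dots,q_{m-1}\le2y+z.\tag{A9}$$

*Step 2: second differences.* For $1\le i<m$ let
$$s_i=\beta_i-\beta_{i+1}=q_i-p_i,\qquad f_i=D_{i+1}-D_i=p_{i-1}-q_i.$$
By (A9), $s_{m-1}\ge0$. Differencing (A3) and (A6) gives
$$\begin{aligned}
(\mu+\Gamma+\eta(m-i))s_i&=\mu s_{m-1-i}+(\gamma+\eta(m-1-i))s_{i+1}+\gamma f_{i+1},&&1\le i\le m-2,\\
(\mu+\gamma+\eta(m+1-i))f_i&=\mu f_{m-i}+\eta(m-1-i)f_{i+1}+\epsilon vs_i,&&1\le i\le m-1.
\end{aligned}$$
Let $s^-=\max(0,-\min_i s_i)$, and define $f^-$ likewise. Evaluating at minimizing indices yields
$$(\epsilon w+\eta)s^-\le\gamma f^-,\qquad(\gamma+2\eta)f^-\le\epsilon vs^-.$$
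Since $v<w$, both $s^-$ and $f^-$ vanish. Thus $\beta_1\ge\dots\ge\beta_m$ and $D_1\le\dots\le D_m$.

*Step 3: the boundary.* Subtracting (A3) at $m-1$ from (A3) at $m$, and at $1$ from at $0$, gives
$$\begin{aligned}
\mu(\beta_0-\beta_1)&=\gamma z+(\mu+\Gamma+\eta)s_{m-1}\ge\gamma z,\\
(\mu+\epsilon)(\beta_0-\beta_1)&=\gamma\beta_1+\mu s_{m-1}+\gamma f_1+(\gamma+\eta(m-1))s_1\ge\gamma\beta_1.
\end{aligned}$$
The first line proves the first half of (A8). The second shows that $\beta_1\le\max(\beta_0,0)$.

Equation (A4) at $m-1$ says that $\mu q_0=\delta+(\mu+\gamma+\eta)z$. For $z>0$ this implies $q_0-\gamma z/\mu\ge2y+z$, so (A9) proves the second half of (A8).

*Step 4: the sign of $D_1$.* Let $\theta=\Gamma/(2\mu+\Gamma)$. Lemma 1 gives $2\mathcal S_m-1\le\theta$. Suppose that $D_1<0$. Then $\epsilon\beta_0\le\theta$ by (A7), and hence $\epsilon\beta_1\le\theta$. Equation (A3) at $m$ gives $\epsilon\beta_m\ge(\epsilon w-\mu\theta)/(\mu+\Gamma)$.

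Put $\gamma'=\gamma+\eta$. Combining (A6) at $1$ and at $m$, and using $f_1\ge0$, we obtain
$$\gamma'(2\mu+\gamma')D_1\ge v\big[(\mu+\gamma')(1-\epsilon\beta_1)-\mu(1-\epsilon\beta_m)\big]\ge v\Big[\frac{2\mu\gamma'}{2\mu+\Gamma}-\frac{\mu\gamma}{\mu+\Gamma}\Big]\ge0.$$
This is a contradiction. So $D_1\ge0$, and Step 2 gives $D_i\ge0$ for all $i$. ∎

We now compare the star with an arbitrary network $G$ on $m+1$ islands. Every island has weight at least $\delta$, so $w_u=\delta+v\alpha_u$ for a probability vector $\alpha$. Regard the islands as a star with core $u$. Its weights and value function are
$$w^u_t=\delta+v\mathbf 1_{t=u},\qquad V_u(X)=\begin{cases}A_{|X|-1},&u\in X,\\ B_{|X|},&u\notin X.\end{cases}$$
Note that $\sum_u\alpha_uw_t^u=w_t$. Let $F=\sum_u\alpha_uV_u$, write $\nabla_tf=f(X\cup\{t\})-f(X)$, and set
$$T(X)=\epsilon\sum_u\alpha_u\sum_{t\notin X}w^u_t\,\nabla_tV_u.$$
Let $J(X)=A_{|X|}-F(X)$ at diverse states and $J(X)=0$ otherwise. Averaging the Poisson equations of these stars gives
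$$w(X)+\mu(F(X^c)-F(X))+T(X)+\gamma J(X)=\mathcal S_m.\tag{A10}$$

In $G$, trembles contribute at most $T(X)$ to $\mathcal LF$. Indeed,
$$T(X)-\epsilon\sum_{t\notin X}w_t\nabla_tF=\epsilon v\sum_{t\notin X}\sum_u\alpha_t\alpha_u(\nabla_tV_t-\nabla_tV_u)\ge0,$$
because each difference is $0$, $D_{|X|}$ or $D_{|X|+1}$. Lemma A2 also gives $F(X\cup\{t\})\le A_{|X|}$. So if some link is discordant, weak links contribute at most $\gamma J(X)$.

Call a diverse state *stuck* if no link is discordant. With $\pi$ the stationary law of $G$, we conclude that
$$\mathcal S^G\le\mathcal S_m-\gamma\sum_{X\text{ stuck}}\pi(X)J(X).\tag{A11}$$
Connected networks have no stuck states, so the theorem holds for them.

Suppose that $G$ is disconnected. If $m=1$, then $g_1=g_2=0$, and the result follows from Lemma 1 and the convexity of $t\mapsto\epsilon t^2/(\lambda+\epsilon t)$.

Let $m\ge2$. Stuck states come in pairs $\{X,X^c\}$, and we show that each pair contributes a nonnegative amount to the sum in (A11). We may assume that $J(X)<0$. Now $J(X)$ is an average of $p_{|X|-1}$ and $\beta_{|X|}\ge p_{|X|-1}$. Hence $J(X)\ge-z$, and $z>0$.

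Each island is wrong in exactly one of $X$ and $X^c$, so (A8) and (A7) give
$$T(X)+T(X^c)\le2\mathcal S_m-1-\epsilon\gamma z/\mu.$$
Adding (A10) at $X$ and at $X^c$ then gives $\mu(J(X)+J(X^c))\ge\epsilon z$. Therefore $\mu J(X^c)\ge(\mu+\epsilon)|J(X)|$.

The stuck state $X^c$ is left at rate at most $\mu+\epsilon$, so $(\mu+\epsilon)\pi(X^c)\ge\mu\pi(X)$. Multiplying the last two inequalities gives $\pi(X^c)J(X^c)\ge\pi(X)|J(X)|$, as required.

It remains to treat the two limits. As $\phi\to\infty$, Lemma A1(b) gives $\mathbb P(K>0)\to0$. Every limit point of the stationary law of $X$ thus solves the balance equations for $\phi=\infty$, and welfare converges to its value there.

As $\phi\to0$, we have $\sum_ug_u=\phi\,\mathbb EK\to0$. By Lemma 1,
$$2\mathcal S^G-1\to\sum_u w_u\frac{\epsilon w_u}{\lambda+\epsilon w_u}\le\frac{\epsilon}{\lambda+\epsilon}=2\mathcal S_0-1.\qquad∎$$

### Proof of Theorem 2

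In any network, let island 1 be a largest island and put $m=k-1$. Define $r=\mathbf 1_{1\in X}$ and $Z=|X\setminus\{1\}|-m/2$. Let $\rho$ be the current rate at which island 1 is corrected, and let $\ell$ be the total rate for the other islands.

A flip sends $(r,Z)$ to $(1-r,-Z)$. Stationarity applied to $Z$, $Z^2$ and $(1-r)Z$ gives
$$\mathbb E\ell=\lambda\,\mathbb EZ,\qquad\mathbb E[\ell Z]=-\mu\,\mathbb EZ,\qquad\mathbb E[\rho Z]=\mathbb E[(1-r)\ell]-\mu\,\mathbb EZ.\tag{A12}$$

*Part (i).* In the star, with island 1 the core,
$$\ell=\gamma r(1-I)+\eta(m/2-Z),\qquad\rho=(1-r)(\Gamma-\gamma I).$$
Since $m\le n/2$, we have $\eta m\le\epsilon w$ and $\ell\le\Gamma$. Thus $0\le\mathbb EZ\le\Gamma/\lambda$. The last two identities in (A12) imply
$$\gamma\,\mathbb E[rIZ]\le\gamma\,\mathbb E[rZ]+(\mu+\Gamma)\,\mathbb EZ,\qquad\gamma\,\mathbb E[(1-r)IZ]\le\Gamma\,\mathbb E[(1-r)Z]+\mu\,\mathbb EZ.$$
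Dividing by $\gamma$ and by $\Gamma$ respectively, and adding,
$$\mathbb E[rIZ]+\frac\gamma\Gamma\,\mathbb E[(1-r)IZ]\le(\mu+\Gamma)\Big(\frac1\gamma+\frac1\Gamma\Big)\mathbb EZ\le\frac{\Gamma(\mu+\Gamma)}{\gamma\mu}.\tag{A13}$$

Let $a=\mathbb E[(1-r)I]$. The set of idle states with a wrong core is entered only by flips, and it is left at rate at least $\mu+\epsilon w$. Hence $\mathbb E[rI]\ge(1+\epsilon w/\mu)a$.

When $rI=1$, every wrong leaf has an inactive link, so $Z\ge m/2-K$. Also $Z\ge-m/2$ always, and $\mathbb EK\le\gamma/\phi$. The left side of (A13) is therefore at least
$$\frac{ma}{2}\Big(1+\frac{\epsilon w}{\mu}-\frac\gamma\Gamma\Big)-\frac\gamma\phi=\frac{ma\,\epsilon w(\mu+\Gamma)}{2\mu\Gamma}-\frac\gamma\phi.$$
Rearranging, and using $w\ge1/2$,
$$\frac{\gamma a}{\Gamma}\le\frac{\Gamma}{m\epsilon w}\Big(2+\frac\lambda\phi\Big)\le\frac\kappa m.$$
Flow balance for the core now gives
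$$\mathbb Er-\frac12=\frac{\Gamma/2-\gamma a}{\lambda+\Gamma}\ge w\Big(\bar{\mathcal S}-\frac12\Big)-\frac\kappa m.$$
Each leaf is right with probability at least $1/2$. So $\mathcal S_m\ge\bar{\mathcal S}-(1-w^2)/2-\kappa/m$, and $(1-w^2)/2\le m/n$.

For the second claim take $m=\lceil\sqrt{\kappa n}\rceil$, for which $m/n+\kappa/m\le3\sqrt{\kappa/n}$. If this $m$ exceeds $n/2$, then $3\sqrt{\kappa/n}>1/2$ and the claim is trivial.

*Part (ii).* Here constants depend only on the four rates. Write
$$\Delta=\bar{\mathcal S}-\mathcal S^G=\sum_uw_u\big(\bar{\mathcal S}-\mathbb P(u\in X)\big).$$
By Lemma 1, every bracket is nonnegative. For $u\ne1$ it is bounded away from zero, because $w_u\le1/2$. Hence
$$1-w_1=O(\Delta),\qquad k=1+O(n\Delta),\qquad\bar{\mathcal S}-\mathbb Er=O(\Delta).$$

Let $\xi=(\gamma+\epsilon)(1-r)-\rho$. Since $\mathbb E\rho=\mu(2\mathbb Er-1)$, we have $\mathbb E\xi=(\lambda+\gamma+\epsilon)(\bar{\mathcal S}-\mathbb Er)=O(\Delta)$. The total correction rate is $\rho+\ell=\gamma(1-I)+\epsilon(1-w(X))$, so
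$$(1-r)(\ell+\gamma I)\le\xi,\qquad|\ell-\gamma r|\le\xi+\gamma I+\epsilon(1-w_1).$$

Put $\Delta'=\Delta+\mathbb EI$. As $\mathbb EZ\ge0$ and $|Z|\le k/2$, the last two identities in (A12) bound both $\mathbb E[rZ]$ and $\mathbb E[(1-r)Z]$ above by $O(k\Delta')$. The first identity gives $\lambda\,\mathbb EZ\ge\gamma/2-O(\Delta')$. Thus $k\Delta'$ is bounded below by a positive constant.

We still have to bound $\mathbb EI$. We know that $\mathbb E[(1-r)I]=O(\Delta)$. For finite $\phi$, an idle state with $K\le\log n$ is left at rate $O(\log n)$. It is entered at rate $\mu$ from its flipped state, which is also idle. By Lemma A1(b),
$$\mathbb E[rI]\le O(\log n)\,\mathbb E[(1-r)I]+\mathbb P(K>\log n)=O(\Delta\log n+n^{-2}).$$
So $(1+n\Delta)\Delta\log n$ is bounded below for large $n$, which proves the claim. If $\phi=\infty$, idle states are left at rate at most $\mu+\epsilon$, and the logarithm disappears. ∎

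### Proof of Theorem 3

Unless stated otherwise, constants now depend only on $\lambda,\gamma,\phi$, and $c,C$ may change from line to line. Let $U$ be the stationary probability of the diverse states. The upper bound on $\mathcal S^{\rm opt}$ is (A1).

#### The bound for stars

Let $Y=|X|-k/2$. Stationarity applied to $Y$ and $Y^2$ gives $\mathbb EY\ge0$ and
$$\mathbb E\big[\big(\gamma(1-I)+\epsilon(1-w(X))\big)(2Y+1)\big]=0.$$
Hence $\mathbb E[I(2Y+1)]\ge1-\epsilon k/\gamma$. By Lemma A1(a), the events $\top$ and $\bot$ together contribute at most $1-U+\epsilon k/\mu$ to this expectation. It follows that
$$U\le n\big(\mathbb P(\text{idle and diverse})+\epsilon/\gamma+\epsilon/\mu\big).$$

In an idle diverse state of a star, between $1$ and $K$ leaves disagree with the core. By Lemma A1(b), there is $d=o(\log n)$, independent of $\epsilon$ and $m$, with $\mathbb P(K>d)\le U/(2n)$. Lemma A1(c) then gives
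$$U\le U/2+\epsilon n\,(C^d+1/\gamma+1/\mu).$$
So $U\le\epsilon n^{1+o(1)}$. Lemma 1 gives $2\mathcal S_m-1\le(\epsilon+2\gamma U)/\lambda$, which proves the bound.

#### A valve

Arrange islands along a path, and call the bundle of weak links between two consecutive islands a *site*. Suppose that a single site $x$, the *front*, separates the two actions. Let $\sigma=+1$ if the islands on its left play the better action, and $\sigma=-1$ otherwise.

Without trembles, the front moves as follows. The direction $\sigma$ flips at rate $\mu$. If site $x$ has a dormant link, the front jumps to $x+\sigma$ at rate $\gamma$, and one link of site $x$ becomes inactive. Otherwise the front is *blocked*.

**Lemma A3.** *Consider this motion on $\mathbb Z$, where site $0$ has one link, site $1$ has $M$ links, and the other sites never block. There are integers $M\ge1$, $H\ge3$ and a number $p>1/2$ such that, from every state with $x=0$, the front reaches $H$ before $1-H$ with probability at least $p$.*

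**Proof.** The state is $(x,\sigma,i,j)$, where $i$ and $j$ count the inactive links at sites $0$ and $1$. We call $j$ the *level*. A *cycle* runs from the state $o=(1,+,0,0)$ until the first return to $o$. In Steps 1–4, constants do not depend on $M$.

*Step 1: a harmonic function for $M=\infty$.* For $x\ge0$ let $\psi(x,\sigma)=\mathbb E[e^{-\phi\tau}]$, where $\tau$ is the time that an unblocked front takes to reach $0$. Put
$$b=\gamma\Big/\Big(\lambda+\phi-\frac{\lambda\gamma\,\psi(1,+)}{\lambda+2\gamma}\Big),\qquad\text{so that}\quad0<b\le\frac{\gamma}{\mu+\phi}.$$
For $x\ge1$, and for $(x,\sigma)=(0,-)$, define
$$h(x,\sigma,i)=x+\frac{(1+\sigma)\gamma-(\lambda+\phi)b}{\lambda}+i\,b\,\psi(x,\sigma).$$
Extend this by $h(-x,-\sigma,i)=-h(x,\sigma,i)$. Then $h=x+O(1)$.

We check that $\mathcal Lh=0$ when $M=\infty$. For $x\ge1$, both $x+\sigma\gamma/\lambda$ and $i\psi$ are harmonic. At $(0,-,1)$, we have $\mathcal Lh=\phi b-\phi b=0$. At $(0,+,0)$,
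$$\mathcal Lh=\frac{\lambda+2\gamma}{\lambda}\big(\gamma-(\lambda+\phi)b\big)+\gamma b\,\psi(1,+)=0.$$
The other states follow by symmetry.

Since $\psi(1,-)\ge\gamma/(\gamma+\mu+\phi)$, we also have
$$h(1,-,i)-h(0,-,i)=1-i\,b\,(1-\psi(1,-))\ge1-\frac{\gamma}{\gamma+\mu+\phi}>0.$$
For finite $M$, the only change in the generator is that the jump is suppressed when the front is blocked at site $1$. So $\mathcal Lh$ vanishes outside those states. In those states $|\mathcal Lh|\le C_1$, and $\mathcal Lh\ge c_1>0$ if $\sigma=-$.

*Step 2: high levels are hard to reach.* Let $Q(j)=\sum_{0\le s<j}s!\,(\phi/\gamma)^s$. The level rises at rate at most $\gamma$ and falls at rate $\phi j$. Hence $\mathcal LQ\le0$ at positive levels.

At level zero, each departure from site $1$ raises $Q$ by one. The expected number of such departures in the rest of a cycle is bounded. This is because, whenever $x=1$ and $j=0$, the cycle ends before the next tick with probability bounded below.

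Fix $s\ge1$. By optional stopping, the probability of rising from a level at most $j-s$ to level $j$ within the same cycle is at most
$$\frac{Q(j-s)+C}{Q(j)}=O(j^{-s}).\tag{A14}$$

*Step 3: for suitable $M$, blocked arrivals come mostly from the right.* Take $M=\infty$. Let $\tau_j$ be the first time in a cycle at which the front arrives at site $1$ and finds level $j$. The levels found at successive arrivals rise by at most one, so $\tau_j$ precedes $\tau_{j+1}$.

Let $t_j>0$ be the probability that $\tau_j$ occurs. Let $l_j$ be the probability that it occurs by an arrival from the left, in which case $i=1$. Let $r_j$ be the probability that it occurs by an arrival from the right with $i=0$.

Start at $\tau_j$, with $j$ large. Call ticks, flips and recoveries at site $0$ *slow* events. Their total rate is bounded, so four of them precede the sixth recovery at site $1$ with probability $O(j^{-4})$. Otherwise the level after that recovery is at most $j-3$. By (A14), it then reaches $j+1$ within the cycle with probability $O(j^{-4})$.

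Up to probability $O(j^{-4})$, therefore, $\tau_{j+1}$ occurs only if the next three events are a jump, a flip and a jump back. When this sequence is feasible, its probability is of order $j^{-3}$. There are three cases.

* After an arrival from the left, it produces an arrival from the right with $i=1$.
* After an arrival from the right with $i=0$, it produces an arrival from the left.
* After an arrival from the right with $i=1$, it is infeasible, because the front is blocked at site $0$.

Consequently
$$r_{j+1}=O(j^{-4}t_j),\qquad l_{j+1}=O(j^{-3}r_j+j^{-4}t_j),\qquad t_{j+1}\ge cj^{-3}l_j.$$
Suppose that $l_j/t_j$ were bounded away from zero for large $j$. The third relation would give $t_j=O(j^3t_{j+1})$, and the first would give $r_{j+1}=O(t_{j+1}/j)$. The second would then give $l_{j+2}=O(j^{-4}t_{j+1})=O(t_{j+2}/j)$, a contradiction. Hence
$$\liminf_{j\to\infty}l_j/t_j=0.\tag{A15}$$

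*Step 4: a cycle has positive drift.* The chain with $M$ links agrees with the chain of Step 3 until $\tau_M$, when the first blocked spell at site $1$ begins. Such a spell has an exponential length with rate $M\phi$. If it begins with $\sigma=-$, its expected time with $\sigma=-$ is at least $1/(M\phi+\mu)$, and its expected time with $\sigma=+$ is $O(M^{-2})$.

Every spell ends at level $M-1$. By (A14), another spell follows in the same cycle with probability $O(1/M)$. For large $M$, the total time blocked at site $1$ in a cycle thus has finite mean, and
$$\mathcal B:=\mathbb E\int_{\rm cycle}\mathcal Lh\,dt\ge\frac{c_1(t_M-l_M)}{M\phi+\mu}-\frac{C_1l_M}{M\phi}-O\Big(\frac{t_M}{M^2}\Big).$$
By (A15), we can fix $M$ with $\mathcal B>0$.

*Step 5: exit probabilities.* Outside $\{0,1\}$, the process $x+\sigma\gamma/\lambda$ is a martingale with bounded jumps. An excursion from $\{0,1\}$ therefore returns almost surely, and it reaches $\{1-H,H\}$ with probability $O(1/H)$. There are finitely many states with $x\in\{0,1\}$, and $o$ is reachable from each. So a cycle ends almost surely and contains a finite expected number of excursions.

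Let $p^+$ and $p^-$ be the probabilities that a cycle hits $\{1-H,H\}$ and does so first at $H$ and at $1-H$, respectively. Then $p^++p^-=O(1/H)$. Apply Dynkin's formula to $h$, stopping at this hit or at the end of the cycle. Since $h=x+O(1)$, dominated convergence gives
$$H(p^+-p^-)\to\mathcal B\qquad(H\to\infty).$$
From $o$, the probability of exiting at $H$ is $p^+/(p^++p^-)$, which is thus at least $1/2+c$ for all large $H$. From each of the finitely many states with $x=0$, the chain visits $o$ before exiting with probability tending to one. ∎

#### A chain of valves

Fix $M,H,p$ as in Lemma A3. Take a path of $k=2LH$ islands, with sites $x$ satisfying $|x|<LH$. For $1\le i<L$, give the sites $\pm iH$ one link each, and give the sites $\pm(iH-1)$ $M$ links each. Give every other site $M'$ links, where the constant $M'\ge M$ is chosen below. Consensus occurs when the front reaches $\pm LH$. For now we ignore trembles.

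A *step* runs from a multiple of $H$ until the front reaches a different multiple. The wait for each jump is independent of the flips and lasts at least until the next tick. So each jump goes in either given direction with conditional probability at least $\mu/(\lambda+\gamma)$. The expected number of jumps in a step is therefore at most a constant $C_2$, whatever $M'$ and the initial state are.

Let $K$ and $K'$ count the inactive links at the start and at the end of a step. An inactive link stays inactive until the first tick with probability $\zeta=\gamma/(\gamma+\phi)<1$. Hence, conditionally on the starting state,
$$\mathbb EK'\le\zeta K+C_2.$$

Fix $p'\in(1/2,p)$ and choose constants in the following order.

1. Take $\vartheta>1$ with $\vartheta\zeta<1$ and $s:=p'/\vartheta+(1-p')\vartheta<1$.
2. Take $a>0$ with $s+a\vartheta C_2\le1$ and $1+aH\le\vartheta^{1/2}$.
3. Take $K_0$ with $\vartheta(1+aC_2)\le1+a(1-\vartheta\zeta)K_0$.
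4. Take $M'>\max(M,K_0)$ with $C_2/(M'-K_0)\le p-p'$.

Let $\Phi=\vartheta^{|x|/H}(1+aK)$, and let $\Phi'$ be its value after one step. Suppose first that $x\ne0$ and $K\le K_0$. A block at a site with $M'$ links requires at least $M'-K_0$ jumps, which has probability at most $p-p'$. Until such a block, or until it exits the interval of Lemma A3, the front moves as in that lemma, up to translation and reflection. So the step goes toward $0$ with probability at least $p'$, and
$$\mathbb E\Phi'\le\vartheta^{|x|/H}\big(s+a\vartheta(\zeta K+C_2)\big)\le\Phi.$$
In all cases we have $\mathbb E\Phi'\le\vartheta^{|x|/H+1}(1+a\zeta K+aC_2)$. This is at most $\Phi$ if $K>K_0$, and at most $\Phi+C$ if $x=0$. Thus $\mathbb E\Phi'\le\Phi+C$ at every step.

Now start the front at $x=1-LH$ with $K=0$. With probability bounded below, its first $H-1$ jumps go to the right, and then $\Phi\le\vartheta^{L-1/2}$. Measure time from that moment, and stop at the first step that ends in consensus or ends after time $t$. Each step needs a tick, so the expected number of steps is at most $\gamma t+1$. Optional stopping gives
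$$\mathbb P(\text{consensus by time }t)\le\vartheta^{-1/2}+C(\gamma t+1)\vartheta^{-L}.$$
For $L$ at least a constant $L_0$, the front therefore survives for time $c\vartheta^L$ with probability at least $c$.

#### Welfare of the chain

Suppose that $L_0\le L\le n/(4HM')$. Put $\lfloor n/(2k)\rfloor\ge M'$ agents on every island except the leftmost, which receives the rest. All links can then join distinct pairs of agents. Every island has weight at least $1/(4k)$, and the leftmost has weight at least $1/2$.

Restore the trembles. From $\bot$ with $K=0$, a tremble on the leftmost island starts the front just analyzed. The diverse spell lasts at least until that front dies or the next tremble arrives. Its mean length is thus at least $c\min(\vartheta^L,1/\epsilon)$, and
$$U\ge c\,\mathbb P(\bot,K=0)\min(\epsilon\vartheta^L,1).$$
Lemma A1(a) and (b) give
$$\mathbb P(\bot,K=0)\ge\frac{\mu(1-U)}{\lambda+\epsilon}-\frac{\gamma U}{\phi}.$$
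So either $U$ or $\mathbb P(\bot,K=0)$ is at least a positive constant. In both cases $U\ge c\min(\epsilon\vartheta^L,1)$.

On a path, every diverse state has a discordant link. An idle diverse state therefore becomes non-idle at rate at least $\phi$. A non-idle state becomes idle at rate at most $\gamma+\epsilon$. Flow balance gives $\mathbb P(I=0)\ge cU$, and Lemma 1 gives
$$\mathcal S^G-\frac12\ge\frac{\gamma\,\mathbb P(I=0)}{4k(\lambda+\epsilon)}\ge\frac cL\min(\epsilon\vartheta^L,1).$$
Finally, take
$$L=\min\Big\{\Big\lfloor\frac{n}{4HM'}\Big\rfloor,\ L_0+\lceil\log_\vartheta(1/\epsilon)\rceil\Big\}.$$
Then $L=O(\log(1/\epsilon))$, and for large $n$ either $\epsilon\vartheta^L\ge1$ or $\vartheta^L/L\ge e^{cn}$. This proves the lower bound on $\mathcal S^{\rm opt}$. ∎
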